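# ABDUCTION WITH PENALIZATION IS HARD FOR EVERY UNBOUNDED POSITIVE PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ianni, Leone, Perri and Scarcello showed that deciding whether a hypothesis occurs in some cheapest explanation, or in all of them, is $\Delta_2^P$-complete for logic programs, even without negation. Their theorem does not say which programs are hard.

We fix a positive program (safe, function-free and without built-ins). The input consists of facts and hypotheses over its extensional predicates, additive penalties, and any number of positive observations. We prove that both problems are $\Delta_2^P$-complete for *every* such program that is not equivalent to a nonrecursive one. With unit penalties they are $\Delta_2^P[O(\log n)]$-complete.

Hardness follows from the failure of a single property, which we call *anchoredness*. When the observed constants induce a graph of bounded treewidth, this property gives a dichotomy for all positive programs: the problems are polynomial for anchored programs, and $\Delta_2^P$-complete for the others, already at a width smaller than the largest arity. Unlike boundedness, anchoredness is decidable.

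## 1 Introduction

Abduction looks for assumptions which, added to a theory, account for what has been observed. In the framework of Kakas and Mancarella [15], the theory is a logic program. Ianni, Leone, Perri and Scarcello [14] attached a penalty to each hypothesis and selected the explanations of least total penalty. Their main result is that relevance and necessity of a hypothesis are $\Delta_2^P$-complete, with or without negation. The journal version [17] completes this analysis. The lower bound goes back to the work of Eiter and Gottlob [9] on definite Horn theories.

In an application, however, the rules are written once and only the data change. Consider the rules

$$ill(X) \leftarrow ate(X,Y),\ spoiled(Y) \qquad\qquad ill(X) \leftarrow met(X,Y),\ ill(Y).$$

Given a list of patients, we want the cheapest set of meals, meetings and spoiled dishes that explains every case. A lower bound for the class of all positive programs says nothing about these two rules. The same holds for data complexity bounds for abduction and explanations [6, 8], which exhibit some hard program in a class.

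Less is known about individual programs. Hu and Sintos [13] classified conjunctive queries without self-joins for a closely related problem, that of finding a smallest subdatabase with the same answers. It is polynomial for queries with their *head-cluster property* and NP-hard for the others. Among recursive queries, reachability [10] and reachability with length constraints modulo fixed numbers [3] are polynomial when the number of observations is fixed. We know of no earlier lower bound for abduction that applies to every program whose recursion cannot be eliminated.

In this paper we prove such a bound. The program is fixed and positive, hypotheses may use any extensional predicate, and the observations are atoms given in the input.

1. For every *unbounded* program, that is, one not equivalent to a nonrecursive program, relevance and necessity are $\Delta_2^P$-complete and optimality is co-NP-complete (Theorem 5.6). There is no restriction on arities, self-joins or the form of the recursion. Thus the lower bounds of Theorems 5.3, 5.5 and 5.6 of [14] hold for each of these programs separately.
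2. The same bounds hold for every program that is not *anchored* (Definition 3.3). Anchored programs are polynomial when the observed constants induce a graph of bounded treewidth, however the other constants are connected. On these instances the classification is complete (Theorem 5.7).
3. Anchoredness is decidable (Theorem 5.8), although boundedness is not [11].

We do not classify anchored programs on unrestricted instances. Example 6.2 shows that both easy and hard cases occur there.

Three earlier ideas are used. Anchoredness is a semantic counterpart of the head-cluster property [13]. Our reduction generalizes the classical one from vertex cover to Steiner tree (see, e.g., [4]). Finally, the plan of extracting a gadget from an extremal model in which facts cannot be pulled apart is due to Amarilli and Ceylan [2]. They used it to show that probabilistic evaluation is #P-hard for every unbounded homomorphism-closed query over predicates of arity at most two.

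## 2 Preliminaries on Logic Programming

### 2.1 Syntax

A *positive program* $\Pi$ is a finite set of rules $a \leftarrow b_1,\ldots,b_k$, where $a,b_1,\ldots,b_k$ are function-free atoms. Rules are *safe*: each variable of the head occurs in the body. There are no built-in predicates. We write $r$ for the largest arity and $\rho$ for the largest number of atoms in a body, taking both to be at least 1.

A predicate of $\Pi$ is *extensional* if it occurs in no head. A *fact* is a ground atom with an extensional predicate, and a *database* is a finite set of facts. An *element* is a constant that does not occur in $\Pi$. We write $el(X)$ for the set of elements of an atom or database $X$. A fact $f$ *contains* a set $J$ of elements if $J \subseteq el(f)$.

### 2.2 Semantics and boundedness

For a database $M$, the only stable model of $\Pi \cup M$ is its least model. We write $M \models A$ if this model contains the ground atom $A$.

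A *homomorphism* from $M$ to $N$ is a map $h$ from elements to elements with $h(M) \subseteq N$. The constants of $\Pi$ are left unchanged. Applying $h$ to a derivation shows that

$$M \models A \quad\text{implies}\quad N \models h(A).$$

We use this throughout.

The program $\Pi$ is *bounded* if there is a number $K$ such that, whenever $M \models A$, some $M' \subseteq M$ with $|M'| \le K$ satisfies $M' \models A$. Equivalently, all its predicates can be defined by a nonrecursive positive program.

## 3 A Model of Abduction from a Fixed Program

We use the model of [14], with the sum as cost function.

**Definition 3.1** An *instance* for $\Pi$ is a tuple $\langle D,H,O,\gamma\rangle$. Here $D$ (the known facts) and $H$ (the *hypotheses*) are disjoint databases, and $O$ is a finite set of ground atoms (the *observations*). The function $\gamma$ gives each hypothesis a positive integer *penalty*, written in binary.

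A set $S \subseteq H$ is *admissible* if $D \cup S \models A$ for all $A \in O$. It is *optimal* if it minimizes $cost(S)=\sum_{h\in S}\gamma(h)$ among the admissible sets. ∎

For each $\Pi$ we study three problems.

1. Is a given set of hypotheses optimal? (*Optimality*)
2. Is a given hypothesis in some optimal set? (*Relevance*)
3. Is a given hypothesis in every optimal set? (*Necessity*)

**Definition 3.2** The *observation graph* of an instance has as vertices the elements occurring in $O$. Two of them are adjacent if they occur together in an atom of $D \cup H \cup O$. The *observed width* is the treewidth of this graph. ∎

The next definition separates the facts of a database according to the observed elements that they mention.

**Definition 3.3** Let $M$ be a database and $C$ a finite set of elements. For $J \subseteq C$, obtain $M_J$ by taking the facts of $M$ that contain $J$ and replacing each element $x \notin J$ by a new element $(x,J)$. The *unfolding* of $M$ along $C$ is

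$$U(M,C)=\bigcup_{J\subseteq C} M_J .$$

A predicate $p$ is *anchored* if $M \models A$ implies $U(M,el(A)) \models A$, for all databases $M$ and all ground atoms $A$ with predicate $p$. A program is *anchored* if all its predicates are. ∎

The part $M_J$ shares no element outside $J$ with $C$ or with the other parts. Undoing the renaming is a homomorphism from $U(M,C)$ to $M$ that fixes $C$. Extensional predicates are always anchored.

**Example 3.4** (COMMON CAUSES) Take the first rule of the introduction and $M=\{ate(c,d),\ spoiled(d)\}$. The unfolding along $\{c\}$ has the form

$$\{ate(c,d'),\ ate(c'',d''),\ spoiled(d'')\}.$$

It does not entail $ill(c)$, so $ill$ is not anchored.

The one-rule program $q(X) \leftarrow t(X,Y,Z),\ t(X,Z,W),\ s(V)$ is anchored. If $M\models q(c)$, the first two body atoms can be matched in $M_{\{c\}}$ and the third in $M_\emptyset$.

## 4 An Example: The Steiner Tree Problem

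The following program shows the shape of our reduction.

(1) $reach(X) \leftarrow root(X)$
(2) $reach(X) \leftarrow edge(X,Y),\ reach(Y)$
(3) $reach(Y) \leftarrow edge(X,Y),\ reach(X)$

**Example 4.1** (VERTEX COVER BY REACHABILITY) Given a graph $(V,E)$, observe $reach(c_e)$ for each $e \in E$. Take as hypotheses, with unit penalties, the facts $root(y_v)$ for $v \in V$ and the *links* $edge(c_e,y_v)$ for $v \in e$.

Each $c_e$ needs a link, so the vertices that receive a link form a vertex cover. Each of these vertices costs one more hypothesis: either its root, or a second link at some edge that connects it to another vertex. The optimum is therefore $|E|$ plus the size of a smallest vertex cover. □

For an arbitrary program, three things can go wrong. An observation may follow from fewer links than intended. It may need several links and spread them over both endpoints at no extra cost. The facts chosen for other observations may also replace the root. We exclude all three by choosing the gadget extremally, without inspecting the rules.

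## 5 Computational Complexity

### 5.1 Preliminaries on Complexity Theory

The class $\Delta_2^P$ consists of the problems solvable in polynomial time with an NP oracle. In $\Delta_2^P[O(\log n)]$, only logarithmically many calls are allowed. Both classes are closed under complement. Completeness refers to polynomial-time many-one reductions.

We need three standard facts about graphs without isolated vertices.

**(V1)** *Deciding whether a given vertex cover has minimum size is* co-NP-*hard.* Given a nonempty graph and $k \ge 2$, add $k-1$ pairwise nonadjacent vertices, each adjacent to all old vertices. The old vertices form a minimum cover iff the given graph has no independent set of size $k$.

**(V2)** *Deciding whether a given vertex lies in some vertex cover of minimum size is $\Delta_2^P[O(\log n)]$-complete* [12].

**(V3)** *With positive weights in binary, deciding whether a given vertex lies in some vertex cover of minimum weight is $\Delta_2^P$-hard.*

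For (V3), we use Krentel's theorem [16]: it is $\Delta_2^P$-hard to decide whether a given variable is true in the lexicographically greatest model of a satisfiable CNF over $z_1,\ldots,z_n$. Create an edge $\{z_i,\neg z_i\}$ for each $i$. For each clause, create a clique with one vertex per literal, and join that vertex to its literal. Give every vertex weight $2^n$, and add $2^{n-i}$ to the weight of $\neg z_i$.

The sets of literal vertices in covers of minimum size are exactly the models. The added weights total less than $2^n$, so the covers of minimum weight select the greatest model.

### 5.2 Complexity Results

Let $A$ be a ground atom, $C=el(A)$, and $M \models A$. Write $\mathcal K(M,A)$ for the class of databases $T$ such that $T \models A$ and some homomorphism from $T$ to $M$ fixes $C$.

Given a nonempty $F \subseteq C$, call a fact *near* if it has an element in $F$, and *far* otherwise. A *contact* of $T$ is an element outside $C$ that occurs both in a near fact and in a far fact of $T$.

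**Lemma 5.1** *If $p$ is not anchored, there are a ground atom $A$ with predicate $p$, a database $M \models A$, and a nonempty $F \subseteq el(A)$ such that every member of $\mathcal K(M,A)$ has a contact.*

**Proof.** Assume that there are no such $A$, $M$ and $F$. Let $A$ have predicate $p$, and put $C=el(A)$.

For a database $N \models A$ and a nonempty $F \subseteq C$, let $N^F$ consist of the near facts of $N$ together with a copy of all of $N$ in which every element outside $C \setminus F$ is replaced by a new one. We first show that

$$N^F \in \mathcal K(N,A). \tag{$*$}$$

By assumption, some $T \in \mathcal K(N,A)$ has no contact. Let $h$ map $T$ to $N$ and fix $C$. Map the near facts of $T$ by $h$, and the far facts by $h$ followed by the renaming. Near and far facts of $T$ share only elements of $C\setminus F$, and both maps fix these. We obtain a homomorphism from $T$ to $N^F$ fixing $C$, so $N^F \models A$. Undoing the renaming maps $N^F$ to $N$. This proves $(*)$.

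Now let $M \models A$. We maintain a database $N \in \mathcal K(M,A)$ which is a union of *pieces* that share no element outside $C$. Each piece has a *label* $J\subseteq C$, which includes all elements of $C$ occurring in the piece. Initially $N=M$ is one piece with label $C$.

Process all pairs $(J,c)$ with $c \in J \subseteq C$, in order of nonincreasing $|J|$. For each pair, replace $N$ by $N^F$, where $F=(C\setminus J)\cup\{c\}$. The old pieces keep their labels and lose their far facts. In particular, every remaining fact in a piece labelled $J$ contains $c$. The new copy is a piece with label $J\setminus\{c\}$.

All pieces labelled $J$ are created before the first pair $(J,c)$ is processed. Hence, at the end, every fact in such a piece contains $J$ and no other element of $C$.

Let $h$ map the final $N$ to $M$ and fix $C$. Send each element $x$ of a piece labelled $J$ to the copy of $h(x)$ in $M_J$. These maps fix the elements of $C$, so they combine into a homomorphism from $N$ to $U(M,C)$. Therefore $U(M,C)\models A$, and $p$ is anchored. ∎

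**Theorem 5.2** (Simulation) *Let $p$ be a predicate of $\Pi$ that is not anchored. There is an integer $m\ge 1$ with the following property. Let $(V,E)$ be a nonempty graph without isolated vertices, with positive integer vertex weights $\omega$, and let $\beta=\max_v\omega(v)$. One can construct in polynomial time an instance for $\Pi$ such that:*

1. *All observations have predicate $p$, and the observed width is at most $r-1$. If all weights are 1, so are all penalties.*
2. *Each vertex cover $W$ yields an admissible set of cost $m\beta|E|+\omega(W)$. Each admissible set $S$ yields a vertex cover $W$ with $cost(S)\ge m\beta|E|+\omega(W)$. Both conversions take polynomial time.*
3. *For each $u\in V$ there are two designated hypotheses. The first is relevant iff $u$ lies in some cover of minimum weight. The second is necessary iff $u$ lies in no such cover.*

**Proof.** (The gadget). Take $A$, $M$ and $F$ from Lemma 5.1. Put $C=el(A)$ and $\mathcal K=\mathcal K(M,A)$. Choose $T\in\mathcal K$ and a contact $y$ of $T$ by the following criteria, in this order:

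(i) the fewest near facts;
(ii) the most elements occurring in near facts;
(iii) the fewest contacts;
(iv) the fewest far facts containing $y$.

The maximum in (ii) exists because arities are bounded. Every member of $\mathcal K$ has a contact, so every member competes in this choice. The pair $(T,y)$ does not depend on the graph.

The *links* are the near facts of $T$ that contain $y$. Let $m\geq 1$ be their number. Fix a far fact $f\in T$ containing $y$. Call an element of $T$ *private* if it belongs to $F$, or if it lies outside $C$ and occurs only in near facts.

(The instance). For $v\in e\in E$, let $T_{e,v}$ be the copy of $T$ in which $y$ becomes a new element $y_v$ and each private $x$ becomes a new element $x_e$. All other elements are unchanged. The corresponding copy of $A$ depends only on $e$; call it $A_e$. The copy of $f$ depends only on $v$; call it $f_v$.

The hypotheses are the copies of links, each with penalty $\beta$, and the facts $f_v$, with penalty $\omega(v)$. All other facts of the databases $T_{e,v}$ form $D$. The observations are the atoms $A_e$.

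No atom contains private copies for two different edges. So the sets $el(A_e)$, arranged along a path, form a tree decomposition of the observation graph. This proves item 1.

Erasing subscripts is a homomorphism from $D\cup H$ to $T$ which sends each $A_e$ to $A$. Consequently:

> (†) Let $S$ be admissible. Erase the subscripts of some elements of $D\cup S$, including all private copies $x_e$ for at least one edge $e$. The resulting database belongs to $\mathcal K$.

Indeed, this database entails $A$, and erasing the remaining subscripts maps it to $T$, which maps to $M$.

(From covers to explanations). Given a cover $W$, choose an endpoint $v(e)\in W$ of each edge $e$. Take the links of $T_{e,v(e)}$ for all $e$, and the facts $f_v$ for $v\in W$. Together with $D$, this set includes every $T_{e,v(e)}$. It is therefore admissible, and it costs $m\beta|E|+\omega(W)$.

(From explanations to covers). Let $S$ be admissible. For $e=\{u,v\}$, the *links at $e$* are the copies of links in $T_{e,u}\cup T_{e,v}$.

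*Claim 1. For each edge $e$, the set $S$ contains a copy at $e$ of every link.*

Erase the subscripts of all $y_v$ and of the private copies for $e$. By (†), the result is in $\mathcal K$. Its near facts form a subset of those of $T$. By (i), none is missing. This proves the claim.

Call $e=\{u,v\}$ *mixed* if both $y_u$ and $y_v$ occur in links at $e$ that belong to $S$.

*Claim 2. If $e$ is mixed, then $S$ contains at least $m+1$ links at $e$.*

Otherwise, by Claim 1, it contains exactly one copy at $e$ of each link. Erase only the subscripts of the private copies for $e$. The result is in $\mathcal K$ and has as many near facts as $T$. These facts have the same elements as the near facts of $T$, except that $y$ is replaced by the two elements $y_u$ and $y_v$. This contradicts (ii).

Let $W$ be the set of vertices $v$ such that $y_v$ occurs in a link belonging to $S$. By Claim 1, $W$ is a vertex cover. Consider the graph on $W$ formed by the mixed edges.

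*Claim 3. Every component $Z$ of this graph has a vertex $v$ with $f_v\in S$.*

Let $E_Z$ be the set of edges at which $S$ has a link containing some $y_v$ with $v\in Z$. This set is nonempty. Since $Z$ is a component, *every* link of $S$ at an edge of $E_Z$ contains some $y_v$ with $v\in Z$.

Erase the subscripts of the $y_v$ with $v\in Z$, and of the private copies for all edges in $E_Z$. By (†), the result $T'$ is in $\mathcal K$. By Claim 1 and the preceding remark, its near facts are exactly those of $T$. So $T'$ ties with $T$ in (i) and (ii).

The private elements of $T$ occur in $T'$ only in near facts. Hence every contact of $T'$ is a contact of $T$. By (iii), the two sets of contacts coincide. In particular, $y$ is a contact of $T'$.

Every link of $S$ containing some $y_v$ with $v\in Z$ has become a near fact. Thus the far facts of $T'$ containing $y$ form a subset of the far facts of $T$ containing $y$. By (iv), none is missing. So $f\in T'$, which means that $f_v\in S$ for some $v\in Z$. This proves the claim.

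A component $Z$ has at least $|Z|-1$ mixed edges. By Claims 2 and 3, it contributes at least

$$\beta(|Z|-1)+\omega(v)\ \ge\ \omega(Z)$$

to the cost, for some $v\in Z$, beyond the $m$ links per edge. Summing over the components gives

$$cost(S)\ \ge\ m\beta|E|+\omega(W)+\sum_{v\notin W,\ f_v\in S}\omega(v).$$

This proves item 2.

(The designated hypotheses). If $S$ is optimal, the last inequality shows that $W$ has minimum weight and that $f_v\in S$ only for $v\in W$. Conversely, every cover of minimum weight yields an optimal set. Hence $f_u$ is relevant iff $u$ lies in some cover of minimum weight.

Finally, choose an edge $e=\{u,v\}$ and a link $\ell$ of $T_{e,v}$. If $u$ lies in a cover of minimum weight, choosing $v(e)=u$ gives an optimal set without $\ell$. Otherwise no optimal set has a link containing $y_u$, and Claim 1 puts $\ell$ in every optimal set. This proves item 3. ∎

**Theorem 5.3** (Optimality) *If $\Pi$ is not anchored, Optimality for $\Pi$ is* co-NP-*complete. Unless* P = NP, *there is no polynomial-time approximation scheme for finding a cheapest admissible set. Both statements hold with unit penalties and observed width at most $r-1$.*

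**Proof.** (Membership). Since $\Pi$ is fixed, admissibility can be tested in polynomial time. An admissible set that is not optimal has a cheaper admissible set as a certificate.

(Hardness). Apply item 2 of Theorem 5.2 to (V1).

For approximation, recall that vertex cover is APX-hard on cubic graphs [1]. If such a graph has cover number $\tau$, then $|E|\le 3\tau$. By item 2, an admissible set within a factor $1+\varepsilon$ of the optimum yields a cover of size at most $(1+(3m+1)\varepsilon)\tau$. ∎

**Theorem 5.4** (Relevance and Necessity) *If $\Pi$ is not anchored, Relevance and Necessity for $\Pi$ are $\Delta_2^P$-complete. With unit penalties they are $\Delta_2^P[O(\log n)]$-complete. Hardness holds even if all observations have the same predicate and the observed width is at most $r-1$.*

**Proof.** (Membership). As in [9, 14], find the optimal cost by binary search with an NP oracle. One further call tells whether an admissible set of that cost contains, or omits, the given hypothesis. With unit penalties, the search takes $O(\log |H|)$ calls.

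(Hardness). Apply item 3 of Theorem 5.2 to (V3) and (V2). For Necessity, use closure under complement. ∎

We now turn to anchored programs. Let $L$ be a database and $B$ a set of at most $r$ elements. A *$k$-sample of $L$ over $B$* is a set $L'\subseteq L$ such that every subset of $L$ with at most $k$ facts has a homomorphism to $L'$ fixing $B$.

Up to renaming elements outside $B$, there are finitely many databases with at most $k$ facts. Taking one representative of each kind that occurs in $L$ gives a $k$-sample of size at most $s(k)$, where $s(k)$ is computable from $\Pi$ and $k$. Define

$$K_{r+1}=0,\qquad K_j=\max\bigl\{K_{j+1},\ s\bigl(\rho(2^rK_{j+1}+1)\bigr)\bigr\}\quad (0\le j\le r).$$

**Lemma 5.5** *Let $\Pi$ be anchored, let $0\le j\le r+1$, and suppose $N\cup L\models A$. Let $B$ be a set of at least $j$ elements such that every fact of $L$ contains $B$, and no element of $el(L)\setminus B$ occurs in $N$ or in $A$. Then $N\cup L'\models A$ for some $L'\subseteq L$ with $|L'|\le K_j$.*

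**Proof.** We use downward induction on $j$. If $j=r+1$, then $L$ is empty. Let $j\le r$. We may assume $|B|=j$, since otherwise the induction hypothesis applies.

Put $k=2^rK_{j+1}+1$ and $Y=el(L)\setminus B$. Let $L'$ be a $\rho k$-sample of $L$ over $B$ with $|L'|\le K_j$. Obtain $L''$ from $L'$ by replacing the elements of $Y$ with new ones, and put $N^*=N\cup L''$. No element of $Y$ occurs in $N^*$. So for every $X\subseteq L$ with $|X|\le\rho k$ there is a homomorphism

$$\varphi_X: N^*\cup X\to N^*$$

that moves only elements of $Y$.

*Claim. If $N\cup L\models A'$, then $N^*\cup X\models A'$ for some $X\subseteq L$ with $|X|\le k$.*

We argue by induction on a derivation of $A'$. The claim is clear for facts of $N\cup L$. If $A'$ is derived by a rule, combining the sets for its premises gives $X\subseteq L$ with $|X|\le\rho k$ such that $M=N^*\cup X$ entails $A'$. Put $C=el(A')$. Since $\Pi$ is anchored, $U(M,C)\models A'$.

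Consider a part $M_J$ with $J\cap Y\ne\emptyset$. It consists of copies of facts of $X$. All its facts contain $J$ and the copies of the elements of $B\setminus J$, which makes at least $j+1$ elements. It shares only elements of $J$ with $A'$ and with the other parts. By the case $j+1$ of the lemma, it can be reduced to at most $K_{j+1}$ facts while $A'$ remains entailed. Reduce all such parts, one after another.

Map the reduced parts back into $X$ by undoing the renaming. Their images form a set $X'$ of at most $2^rK_{j+1}\le k$ facts. Map each part with $J\cap Y=\emptyset$ into $N^*$ by undoing the renaming and then applying $\varphi_X$.

The map used on $M_J$ fixes $J$ in both cases. So these maps combine into a homomorphism to $N^*\cup X'$ that fixes $C$. Hence $N^*\cup X'\models A'$, which proves the claim.

Apply the claim to $A$. Since $A$ has no element in $Y$, the map $\varphi_X$ gives $N^*\models A$. Mapping $L''$ back onto $L'$ gives $N\cup L'\models A$. ∎

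Let $\Pi$ be anchored and $M\models A$. Applying the lemma to each part $M_J$ of the unfolding in turn, with $B=J$ and $j=0$, gives the following.

> (‡) There are sets $X_J\subseteq M_J$, for $J\subseteq el(A)$, each with at most $K_0$ facts, whose union entails $A$.

**Theorem 5.6** (Unbounded programs) *No unbounded positive program is anchored. Hence, for every unbounded positive program, Relevance and Necessity are $\Delta_2^P$-complete, Optimality is* co-NP-*complete, and the other conclusions of Theorems 5.3 and 5.4 hold.*

**Proof.** Suppose $\Pi$ is anchored and $M\models A$. Undoing the renaming in (‡) gives a subset of $M$ with at most $2^rK_0$ facts that entails $A$. So $\Pi$ is bounded. ∎

**Theorem 5.7** (Dichotomy) *Fix a positive program $\Pi$ and an integer $w\ge r-1$, and consider the instances of observed width at most $w$.*

1. *If $\Pi$ is anchored, an optimal set can be computed in polynomial time whenever one exists, and Optimality, Relevance and Necessity are in* P.
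2. *Otherwise Optimality is* co-NP-*complete, and Relevance and Necessity are $\Delta_2^P$-complete.*

**Proof.** Item 2 follows from Theorems 5.3 and 5.4. For item 1, assume that $O$ is nonempty and $H$ is admissible, the other cases being trivial.

Introduce a variable $S_J$ for each set $J$ that is included in $el(A)$ for some $A\in O$. It ranges over the sets of at most $s(K_0)$ hypotheses, all containing $J$. There are polynomially many such values. For each $A\in O$, impose the constraint

$$D\cup\bigcup_{J\subseteq el(A)}S_J\ \models\ A.$$

The objective is to minimize $cost(\bigcup_J S_J)$.

The union of a feasible assignment is admissible. Conversely, let $S$ be admissible and put $M=D\cup S$. For each $J$, take a $K_0$-sample $R_J$ over $J$ of the facts of $M$ that contain $J$, with $|R_J|\le s(K_0)$. Set $S_J=R_J\cap S$.

For $A\in O$, each set $X_J$ of (‡) maps into $R_J$ by a homomorphism fixing $J$. These maps combine, so the constraint for $A$ holds. Thus $S$ includes the union of a feasible assignment, and the two optima are equal.

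Write the objective as a sum of one term per hypothesis $h$. The term is $\gamma(h)$ if some $S_J$ contains $h$, and 0 otherwise. It depends only on variables with $J\subseteq el(h)$. So each term and each constraint involves only variables indexed by subsets of one clique of the observation graph.

Compute a tree decomposition of that graph of width at most $w$ [7]. Replace each bag by the variables $S_J$ such that $J$ is included in the bag. The bags including a given $J$ form a subtree, and every clique lies in a bag. We therefore obtain a tree decomposition of our optimization problem, with at most $2^{w+1}$ variables per bag. Nonserial dynamic programming [5] solves it in polynomial time.

This gives an optimal set and its cost $c$, and decides Optimality. Now double all penalties. A hypothesis $h$ is relevant iff lowering its new penalty by 1 makes the optimum $2c-1$. It is necessary iff raising its new penalty by 1 makes the optimum $2c+1$. ∎

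**Theorem 5.8** (Decidability) *It is decidable whether a positive program is anchored.*

**Proof.** Compute $K=2^rK_0+1$ and test two conditions.

(a) If $|M|\le\rho K$ and $M\models A$, then some subset of $M$ with at most $K$ facts entails $A$.

(b) If $|M|\le K$ and $M\models A$, then $U(M,el(A))\models A$.

Up to renaming, both tests involve finitely many databases and atoms. An anchored program passes (a) by the proof of Theorem 5.6, and (b) by definition.

Conversely, suppose both tests succeed. By induction on derivations, every atom entailed by any database $M$ is entailed by at most $K$ of its facts. Indeed, the sets for the premises of a rule have at most $\rho K$ facts together, and (a) reduces their union to at most $K$. If $M'\subseteq M$ is such a set for $A$, then (b) gives $U(M',el(A))\models A$. This unfolding is included in $U(M,el(A))$, so the program is anchored. ∎

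## 6 Further Examples

The following examples show how the results apply and where they stop.

**Example 6.1 (Strategic companies).** The encoding in [14] begins with the rules

(1) $produced(X) \leftarrow producedby(X,Y),\ controlled(Y)$
(2) $controlled(X) \leftarrow bought(X)$

As in Example 3.4, $produced$ is not anchored. These two rules are therefore hard, although they are nonrecursive. So Theorems 5.3 and 5.4 cover strictly more programs than the unbounded ones.

**Example 6.2 (Unrestricted observed width).** The program

(1) $q(X,Y) \leftarrow e(X,Y),\ s(X)$
(2) $q(X,Y) \leftarrow e(X,Y),\ s(Y)$

is anchored. Putting the edges of a graph in $D$ and observing $q$ on each of them expresses weighted vertex cover. Hence the width bound in Theorem 5.7 cannot be dropped unless P = NP.

If rule (2) uses a new predicate $t$ in place of $s$, each observation $q(c,d)$ requires $e(c,d)$ and one of $s(c)$ and $t(d)$. This is weighted vertex cover in a bipartite graph, which is polynomial on all instances.

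**Example 6.3 (Negation and derived hypotheses).** Suppose a stratified program is obtained from an unbounded positive program by adding rules, possibly with negation, whose heads have new predicates. Its unique stable model agrees with the old least model on the old predicates. The completeness results of Theorem 5.6 therefore hold for it as well.

The model of [14] also allows facts and hypotheses over a derived predicate $p$. This amounts to adding a rule $p(\bar X)\leftarrow p^\circ(\bar X)$, with $p^\circ$ a new extensional predicate. Our theorems, applied to the enlarged program, cover that setting.

## 7 Conclusion

The $\Delta_2^P$-hardness of abduction with penalization holds for each positive program whose recursion cannot be eliminated, provided that all extensional predicates may be hypothesized and the number of observations is not fixed. In this sense, any one such program is as hard as the whole propositional formalism of [14], including unstratified negation. For positive observations and bounded observed width, the decidable property of anchoredness marks the exact boundary, unless P = NP.

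Two questions remain open. The first is the classification of anchored programs on unrestricted instances. The second is whether Theorem 5.6 extends to programs whose recursive rules use negation or inequality, where preservation under homomorphisms fails.

# References

[1] P. Alimonti and V. Kann. Some APX-Completeness Results for Cubic Graphs. *Theoretical Computer Science*, 237:123–134, 2000.

[2] A. Amarilli and İ. İ. Ceylan. The Dichotomy of Evaluating Homomorphism-Closed Queries on Probabilistic Graphs. *Logical Methods in Computer Science*, 18(1), 2022.

[3] A. Amarilli, B. Groz, and N. Wein. Edge-Minimum Walk of Modular Length in Polynomial Time. In *Proc. ITCS*, 2025. arXiv:2412.01614.

[4] M. Bern and P. Plassmann. The Steiner Problem with Edge Lengths 1 and 2. *Information Processing Letters*, 32(4):171–176, 1989.

[5] U. Bertelè and F. Brioschi. *Nonserial Dynamic Programming*. Academic Press, 1972.

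[6] L. Bertossi and B. Salimi. Causes for Query Answers from Databases: Datalog Abduction, View-Updates, and Integrity Constraints. *International Journal of Approximate Reasoning*, 90, 2017. arXiv:1611.01711.

[7] H. L. Bodlaender. A Linear-Time Algorithm for Finding Tree-Decompositions of Small Treewidth. *SIAM Journal on Computing*, 25(6):1305–1317, 1996.

[8] İ. İ. Ceylan, T. Lukasiewicz, E. Malizia, C. Molinaro, and A. Vaicenavičius. Preferred Explanations for Ontology-Mediated Queries under Existential Rules. In *Proc. AAAI*, 2021.

[9] T. Eiter and G. Gottlob. The Complexity of Logic-Based Abduction. *Journal of the ACM*, 42(1):3–42, 1995.

[10] J. Feldman and M. Ruhl. The Directed Steiner Network Problem is Tractable for a Constant Number of Terminals. *SIAM Journal on Computing*, 36(2):543–561, 2006.

[11] H. Gaifman, H. Mairson, Y. Sagiv, and M. Y. Vardi. Undecidable Optimization Problems for Database Logic Programs. *Journal of the ACM*, 40(3):683–713, 1993.

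[12] E. Hemaspaandra, H. Spakowski, and J. Vogel. The Complexity of Kemeny Elections. *Theoretical Computer Science*, 349(3):382–391, 2005.

[13] X. Hu and S. Sintos. Finding Smallest Witnesses for Conjunctive Queries. In *Proc. ICDT*, 2024.

[14] G. Ianni, N. Leone, S. Perri, and F. Scarcello. Abduction with Penalization in Logic Programming. arXiv:cs/0111010, 2001.

[15] A. Kakas and P. Mancarella. Generalized Stable Models: a Semantics for Abduction. In *Proc. ECAI*, pp. 385–391, 1990.

[16] M. W. Krentel. The Complexity of Optimization Problems. *Journal of Computer and System Sciences*, 36(3):490–509, 1988.

[17] S. Perri, F. Scarcello, and N. Leone. Abductive Logic Programs with Penalization: Semantics, Complexity and Implementation. *Theory and Practice of Logic Programming*, 5(1–2):123–159, 2005. arXiv:cs/0310047.
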